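# The Standardized Risk Difference in Tree-Structured Regression: One CART Split at Every Signal Strength, and Prespecified Trees of Growing Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (1996) proposed choosing between two nested regression trees by the standardized difference of their test-set risks. He stated that, for one split in a simple linear model, this statistic converges at the rate $n^{-1/2}$. This paper determines when that rate holds, assuming fourth moments and learning and test sets both of order $n$.

First, let CART choose one split among finitely many continuous regressors, with errors independent of the regressors and a unique, regular best population split. We find all limit laws as the signal-to-noise ratio $\lambda$ varies with $n$. In Kim's model, unless an explicit balance equation holds, the rate is $n^{-1/3}$ for fixed $\lambda>0$, and it is slower than $n^{-1/2}$ whenever $n^{-1/14}\ll\lambda\ll n^{1/4}$. Kim's rule nevertheless selects the better of the two fitted trees with probability tending to one, uniformly in $\lambda$.

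Second, let two prespecified trees differ by $k$ splits and by $\Delta$ in risk. Under leafwise moment bounds, and for expected leaf sizes much larger than $\log n$, the rate $n^{-1/2}$ holds if $k=O(1+\sqrt{n\Delta})$. This condition is also necessary when the changes in the leaf means tend to zero.

**Key Words:** CART; Prediction risk; Chernoff distribution; End cut; Final tree.

## 1. INTRODUCTION

A regression tree partitions the regressor space and predicts by a sample mean in each cell. The CART algorithm of Breiman, Friedman, Olshen, and Stone (1984) grows a large tree on a learning set and then selects a subtree. Its 1-se rule accepts the smaller of two trees unless the larger one improves the estimated risk by at least one standard error of that risk.

Kim (1996) argued that the standard error should instead be that of the difference of the two risks, and he called the resulting ratio $IR_{dif}$. His Theorem 3.1 concerns one split under $Y=\beta X+\epsilon$, with normal errors and fixed $\beta\neq0$. It states that $IR_{dif}$ converges to a constant $K_{dif}$ at the root-$n$ rate. He also states that the scaled statistic is asymptotically standard normal when $\beta=0$. His procedure chooses the split from the learning set, but his proof treats the split as fixed.

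Much has since been learned about the chosen split. For a fixed smooth regression function it converges at the cube-root rate (Bühlmann and Yu (2002)), and Banerjee and McKeague (2007) found its Chernoff limit. Song, Banerjee, and Kosorok (2016) let the regression function approach a step. Without noise, splitting in Kim's model is two-means clustering, for which Hartigan (1978) had already found a normal limit. Without signal, CART prefers end cuts (Breiman et al. (1984)). Cattaneo, Klusowski, and Tian (2022) and Cattaneo, Klusowski, and Yu (2025) quantified this preference by Darling–Erdős theory, and Xu, Cai, and Tan (2026) showed that it persists under weak signals.

Outside the study of trees, $IR_{dif}$ is a multiple of the statistic of Diebold and Mariano (1995). Clark and West (2007) pointed out that estimation noise biases it downward for nested parametric models. Bayle, Janson, and Mackey (2026) showed that the normal approximation can fail for cross-validated comparisons of close Lasso fits. None of these results gives the law of $IR_{dif}$ for a CART split as the signal strength varies.

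In this paper we improve Kim's theorem under both of its readings.

- For a split chosen by CART, under the regularity conditions of section 2, Theorem 3.1 gives the limit law at every signal strength. It allows nonlinear regression on several dependent continuous regressors. It yields a necessary and sufficient condition for the root-$n$ rate, and this condition fails in Kim's own model when $X$ is exponential.
- For prespecified splits, under leafwise size and moment bounds, Theorem 3.2 removes the regression model and lets the trees grow with the sample.

The paper has four sections and two appendices. Section 2 fixes the notation, section 3 states and discusses the results, and section 4 gives concluding remarks. Appendices 1 and 2 prove the two theorems.

## 2. NOTATION

The data are independent copies of $(X,Y)$, divided into a learning set of size $n$ and a test set of size $m$. Throughout, $m/n$ stays bounded away from $0$ and $\infty$. We write $P_n$ and $P'_m$ for averages over the two sets, and $S(\cdot)$ for the sample standard deviation on the test set. The symbol $P$ denotes expectation over a new case, with the learning set held fixed. The abbreviation "w.h.p." means with probability tending to one.

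Let $d_0$ and $d_1$ be the predictions of a smaller and a larger tree, formed from learning-set means. Put

$$D=(Y-d_0)^2-(Y-d_1)^2,\qquad IR_{dif}=\frac{P'_mD}{S(D)},\qquad IR_1=\frac{P'_mD}{S((Y-d_1)^2)}.\tag{2.1}$$

A ratio with denominator zero is taken to be zero. The larger fitted tree is the better one when $PD>0$. Kim's rule keeps it when $\sqrt m\,IR_{dif}\ge z$ for a fixed threshold $z$. The 1-se rule keeps it when $\sqrt m\,IR_1\ge1$.

For two nonrandom nested partitions, let $f_0$ and $f_1$ be the population leaf means. Let $h=f_1-f_0$ and $D^0=(Y-f_0)^2-(Y-f_1)^2$. We define

$$\Delta=ED^0=Eh^2,\qquad V_{dif}=\operatorname{Var}D^0,\qquad K_{dif}=\Delta/\sqrt{V_{dif}}.\tag{2.2}$$

For Theorem 3.1 we assume the model

$$Y=\alpha+\beta g(X)+\sigma\epsilon,\qquad \beta\ge0,\quad\sigma>0,\quad\lambda=\beta/\sigma.\tag{2.3}$$

Here $X=(X_1,\dots,X_J)$ has continuous marginal distribution functions $F_j$, and $\epsilon$ is independent of $X$. We assume $Eg(X)=E\epsilon=0$, $E\epsilon^2=1$ and $Eg(X)^4+E\epsilon^4<\infty$. Only $\alpha$, $\beta$ and $\sigma$ may depend on $n$.

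Let $U_j=F_j(X_j)$, $c(p)=\{p(1-p)\}^{-1/2}$, and

$$G_j(p)=c(p)\,E[(p-1\{U_j\le p\})\,g(X)],\qquad0<p<1.$$

Splitting $X_j$ at its $p$-quantile lowers the population risk by $\beta^2G_j(p)^2$. Our first condition is the following.

**(C1)** The function $|G_j(p)|$ has a unique maximizer $(j_0,p_0)$.

Write $U=U_{j_0}$, $G=G_{j_0}$ and $\gamma=G(p_0)$. After changing the sign of $Y$ if necessary, $\gamma>0$. The other two conditions are local, and resemble those of Banerjee and McKeague (2007).

**(C2)** Near $p_0$, the functions $Q(u)=E(g\mid U=u)$ and $\nu(u)=\operatorname{Var}(g\mid U=u)$ are continuously differentiable, and $E(g^4\mid U=u)$ is bounded.

**(C3)** The curvature $\kappa=-G''(p_0)$ is positive.

Let $\pi_L=p_0$, $\pi_R=1-p_0$ and $\nu_0=\nu(p_0)$. Let $v_L$ and $v_R$ be the variances of $g(X)$ given $U\le p_0$ and given $U>p_0$. Put

$$w=\pi_Rv_L+\pi_Lv_R+\frac{\gamma^2(\pi_L-\pi_R)^2}{4\pi_L\pi_R},\qquad \eta=\frac{v_R-\nu_0}{\pi_R}-\frac{v_L-\nu_0}{\pi_L}.\tag{2.4}$$

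We have $w>0$, since otherwise $Q$ would jump at $p_0$. For the root and the best population split, (2.2) becomes

$$K_{dif}=\frac{\gamma\lambda}{2\sqrt{1+w\lambda^2}}.$$

Kim's model has $J=1$ and $g(X)=X-EX$, so that $\nu_0=0$. He describes $V_{dif}$ as the limit of the sample variance, which agrees with (2.2). His printed closed form exceeds this limit by $2\beta^4\gamma^2(\pi_L-\pi_R)(v_R-v_L)$, a term that vanishes in his examples. We always use (2.2).

## 3. MAIN RESULT AND DISCUSSION

Let $d_0$ be the learning mean. Let $d_1$ use the split, over all regressors, that minimizes the residual sum of squares on the learning set. The threshold may lie anywhere in the gap between the two adjacent learning values. Let $E_n$ be the *end-cut event* that one leaf holds fewer than $n/\log n$ learning cases. Define

$$a_n=\sqrt{2\log\log n},\qquad x_n=\gamma\lambda\sqrt n-a_n,$$

$$\omega_n=\frac{\sqrt m}{n^{1/3}}\cdot\frac{\gamma|\eta|\,\lambda^{7/3}}{4(1+w\lambda^2)^{3/2}}\left\{\frac{4(1+\nu_0\lambda^2)}{\pi_L\pi_R\kappa^2}\right\}^{1/3}.\tag{3.1}$$

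Below, $Z$ is standard normal with distribution function $\Phi$. The variable $\zeta=\arg\max_t\{\mathbb B(t)-t^2\}$ has Chernoff's distribution, where $\mathbb B$ is a two-sided Brownian motion independent of $Z$.

**Theorem 3.1** Assume (2.3) and (C1)–(C3). Suppose that $m/n\to\rho$, $\lambda\to\lambda_\infty\in[0,\infty]$, $x_n\to x\in[-\infty,\infty]$ and $\omega_n\to\omega\in[0,\infty]$. Then $\Pr(E_n)\to\Phi(-x)$, and the following hold.

(a) If $x=\infty$ and $\omega<\infty$, then
$$\sqrt m\,(IR_{dif}-K_{dif})\Rightarrow\tau Z+\omega\zeta.$$
The finite constant $\tau=\tau(\lambda_\infty,\rho)$ is defined after (3.11). When $\lambda_\infty=0$, $\tau^2=1+\rho/4$.

(b) If $x=\infty$ and $\omega=\infty$, then
$$\sqrt m\,(IR_{dif}-K_{dif})/\omega_n\Rightarrow\zeta.$$

(c) If $x<\infty$, then, conditionally on $E_n$,
$$\sqrt m\,IR_{dif}+\tfrac12\sqrt{m/n}\;a_n\Rightarrow Z.$$

(d) If $x$ is finite, then, conditionally on the complement of $E_n$,
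$$\sqrt m\,(IR_{dif}-K_{dif})\Rightarrow Z-\tfrac12\sqrt\rho\,Z_x,$$
where $Z_x$ is independent of $Z$ and is a standard normal variable conditioned to exceed $-x$.

**Proof.** See Appendix 1.

Every sequence of parameters has a subsequence along which the four limits exist. The theorem therefore covers all signal strengths.

**Corollary 3.1** Under (2.3) and (C1)–(C3), $IR_{dif}-K_{dif}=O_p(m^{-1/2})$ if and only if $x_n\to\infty$ and $\omega_n=O(1)$.

**Proof.** We argue along subsequences. If $x=\infty$, apply (a) and (b). If $x<\infty$, then $E_n$ has positive limiting probability. On $E_n$, part (c) gives $\sqrt m(IR_{dif}-K_{dif})\le\sqrt m\,IR_{dif}\to-\infty$ in probability. ∎

In Kim's model, $\eta=0$ is the balance equation

$$\sigma^2_{X_L}/\pi_L=\sigma^2_{X_R}/\pi_R,$$

where $\sigma^2_{X_L}$ and $\sigma^2_{X_R}$ are the variances of $X$ in the two leaves. For fixed $\lambda>0$, his rate holds exactly when this equation does. It does hold in his uniform example, by symmetry. When it fails, $\omega_n$ has order $n^{1/6}\min(\lambda^{7/3},\lambda^{-2/3})$, and we obtain Table 3.1.

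**Table 3.1.** Kim's model under (C1)–(C3), with $\eta\ne0$ and $\lambda=n^b$

| Range of $b$ | Order of $IR_{dif}-K_{dif}$ | Limit law |
|---|---|---|
| $b\le-1/2$, or $\lambda=0$ | $(\log\log n/n)^{1/2}$ | normal after recentering |
| $-1/2<b<-1/14$ | $n^{-1/2}$ | normal |
| $b=-1/14$ | $n^{-1/2}$ | normal plus Chernoff |
| $-1/14<b\le0$ | $n^{(7b-1)/3}$ | Chernoff |
| $0<b<1/4$ | $n^{-(2b+1)/3}$ | Chernoff |
| $b=1/4$ | $n^{-1/2}$ | normal plus Chernoff |
| $b>1/4$ | $n^{-1/2}$ | normal |

The Chernoff term comes from the denominator of $IR_{dif}$. The risk difference is stationary at the best split, but the variance of the loss difference is stationary there only if $\eta=0$. With several regressors we may have $\nu_0>0$. In that case, if $\eta\neq0$, (3.1) shows that the root-$n$ rate does not return for strong signals.

At $\beta=0$, part (c) shows that $\sqrt m\,IR_{dif}$ tends to $-\infty$. Thus it is not asymptotically standard normal for continuous regressors. The next result shows that this drift is useful for selection.

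**Corollary 3.2** Assume (2.3) and (C1)–(C3), and fix any threshold $z$.

(i) Uniformly in $\lambda\ge0$, Kim's rule selects the better of the two fitted trees with probability tending to one. It keeps the split with probability $\Phi(x_n)+o(1)$, again uniformly in $\lambda$.

(ii) If $\operatorname{Var}\epsilon^2>0$, $x_n\to\infty$ and $\lambda\to0$, then
$$\sqrt m\,IR_1=(1+o_p(1))\,\frac{\sqrt m\,\gamma^2\lambda^2}{\sqrt{\operatorname{Var}\epsilon^2}}.\tag{3.2}$$
If also $\lambda=o(n^{-1/4})$, the 1-se rule therefore selects the worse tree w.h.p.

**Proof.** Take any sequence of values of $\lambda$ and pass to a subsequence as in Theorem 3.1. On $E_n$, Lemma 3.2 in Appendix 1 gives $PD<0$ w.h.p. and $\sqrt m\,IR_{dif}\to-\infty$. Off $E_n$, Lemma 3.4 gives $PD>0$ w.h.p. and $\sqrt m\,IR_{dif}\to\infty$. Each lemma applies whenever its event has positive limiting probability. This proves (i).

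For (ii), normalize $\alpha=0$ and $\beta^2+\sigma^2=1$. Lemma 3.4 gives $P'_mD=\gamma^2\lambda^2(1+o_p(1))$. Also $P'_m(Y-d_1-\epsilon)^4=o_p(1)$, so $S((Y-d_1)^2)^2\to\operatorname{Var}\epsilon^2$ in probability. ∎

This makes precise, for one split, Kim's finding that the 1-se rule gives trees that are too small. His rule needs a signal of order $(\log\log n/n)^{1/2}$, while the 1-se rule needs one of order $n^{-1/4}$.

**Example 3.1** In Kim's model, let $X$ be standard exponential. At the threshold $t$ we have $G^2=t^2/(e^t-1)$. The derivative has the sign of the strictly concave function $2(1-e^{-t})-t$, so there is a unique maximizer $t_0\approx1.594$. Write $q=e^{-t_0}\approx0.203$ and $p=1-q$. The leaf means differ by $2$, and $v_R=1$, $v_L=1-4q$. Moreover

$$\kappa=\frac{2p-1}{2(pq)^{3/2}}>0,\qquad\eta=\frac{1-2q+4q^2}{pq}>0.$$

For $\beta=\sigma=1$ and normal errors, all the hypotheses of Kim's theorem hold. Yet $n^{1/3}(IR_{dif}-K_{dif})\Rightarrow C\zeta$, with $C\approx0.31$.

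We now turn to prespecified trees, and drop the model (2.3). The law of $(X,Y)$ and the two nonrandom nested partitions may all depend on $n$. Let the larger partition have $k\ge1$ more leaves than the smaller one, and let $\pi_A=\Pr(X\in A)$.

**Theorem 3.2** Suppose that, for a constant $M$, the leaves $A$ of the larger tree satisfy

$$\operatorname{Var}(Y\mid X\in A)\ge1/M,\qquad E(Y^4\mid X\in A)\le M,\qquad\frac{n\min_A\pi_A}{\log n}\to\infty.\tag{3.3}$$

Then

$$IR_{dif}-K_{dif}=O_p(n^{-1/2}+b_n),\qquad b_n=\frac{k/n}{\sqrt{\Delta+k/n}}.\tag{3.4}$$

If also $\max|h|\to0$ and $\sqrt n\,b_n\to\infty$, then $K_{dif}-IR_{dif}$ is positive w.h.p. and $b_n/(K_{dif}-IR_{dif})=O_p(1)$.

In particular, the root-$n$ rate holds if $k=O(1+\sqrt{n\Delta})$. When $\max|h|\to0$, it holds only in that case.

**Proof.** See Appendix 2.

The case $k=1$ with a fixed law contains Kim's rate for a prespecified split, including his binary regressor. The theorem needs no lower bound on $V_{dif}$, so it also covers vanishing signals.

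**Example 3.2** In Kim's model, let $X$ be uniform on $[-1,1]$, and fix $\beta,\sigma>0$. Compare the partitions into $k$ and $2k$ equal intervals, where $k=o(n/\log n)$. Then $|h|=\beta/(2k)$ and $\Delta=\beta^2/(4k^2)$. The root-$n$ rate holds if and only if $k=O(n^{1/4})$.

## 4. CONCLUDING REMARKS

We have identified three ways in which $IR_{dif}$ loses the root-$n$ rate. An end cut can displace the best population split. An error in the split location can change the variance of the loss difference. Finally, the errors in many leaf means can accumulate. Under the conditions of Theorem 3.1, neither of the first two prevents Kim's rule from selecting the better tree.

Our results do not cover trees with several splits chosen from the learning set, or risks estimated by cross-validation. They are also asymptotic. Since $a_n$ and $n^{1/6}$ grow slowly, the regimes of Table 3.1 need not be well separated at moderate sample sizes.

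## APPENDIX 1

This appendix proves Theorem 3.1. By affine invariance we take $\alpha=0$ and $\beta^2+\sigma^2=1$, so that $(\beta,\sigma)$ converges. Put $s=\lambda\sqrt n$, $I_p=1\{U\le p\}$ and $\psi_p=c(p)(p-I_p)$. Besides classical inequalities and limit theorems, we use three published results.

**(T1)** Let $T_l$ be the partial sums of i.i.d. variables with mean 0, variance 1 and finite fourth moment. Let
$$M_n=\max_{1\le l<n}\frac{|T_l-lT_n/n|}{\sqrt{l(1-l/n)}}.$$
Then $a_nM_n-a_n^2-\frac12\log\log\log n$ converges in law. In particular, $M_n=a_n+o_p(1)$. This is the tied-down Darling–Erdős theorem (Csörgő and Horváth (1997)).

**(T2)** If $Ef^2<\infty$, the class $\{f1\{U_j\le p\}:0\le p\le1\}$ is Donsker (van der Vaart and Wellner (1996), Part 2). Thus $(P_n-P)f1\{U_j\le p\}$ is $O_p(n^{-1/2})$ uniformly in $p$, and it changes by $o_p(n^{-1/2})$ when $p$ changes by $o_p(1)$.

**(T3)** Suppose processes on the line converge in law, uniformly on compact sets, to a continuous process with a unique maximizer. Then any tight sequence of their maximizers converges in law to that maximizer (van der Vaart and Wellner (1996), Theorem 3.2.2). By almost sure representation, this convergence is joint with any vector that converges jointly with the processes.

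Order the learning cases by $U_j$, and let $f_{[i]}$ be the value of a variable $f$ in the $i$th case. For $1\le l<n$, write $\pi=l/n$, $l_*=\min(l,n-l)$, and

$$C_{jl}(f)=c(\pi)\Big\{\pi P_nf-\frac1n\sum_{i\le l}f_{[i]}\Big\},\qquad Z_{jl}=\sqrt n\,C_{jl}(\epsilon).$$

The split $(j,l)$ lowers the residual sum of squares by $nC_{jl}(Y)^2$. Hence CART maximizes $|sC_{jl}(g)+Z_{jl}|$.

Let $M_{out}$ and $M_{in}$ be the maxima over $l_*<n/\log n$ and over $l_*\ge n/\log n$. We call the corresponding maximizers the *outer* and the *inner* split. CART uses the outer split on $E_n$ and the inner split otherwise.

For either split, let $\hat\pi=l/n$ and $\hat\theta=C_{jl}(Y)$. Let $\hat p$ be the value of $F_j$ at the threshold, which lies between the $l$th and $(l+1)$th order statistics of $U_j$. Put $\hat\psi=c(\hat\pi)(\hat\pi-1\{U_j\le\hat p\})$. Then $d_1=d_0+\hat\theta\hat\psi$, and so

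$$D=2\hat\theta W,\qquad W=\hat\psi(Y-P_nY)-\tfrac12\hat\theta\hat\psi^2,\qquad IR_{dif}=\operatorname{sgn}(\hat\theta)\frac{P'_mW}{S(W)}.\tag{3.5}$$

We first determine which split wins. Let $Z_0=\sqrt n\,P_n(\psi_{p_0}\epsilon)$, which is asymptotically standard normal. Let $l_0=\lceil np_0\rceil$.

**Lemma 3.1** The events $E_n$ and $\{Z_0<-x_n\}$ differ by an event of probability tending to zero. If $x<\infty$, then $M_{out}=a_n+o_p(1)$ and the outer split has $l_*>\log n$ w.h.p. If $x>-\infty$, then the inner split has $j=j_0$ and $\hat\theta>0$ w.h.p., and $\hat\pi\to p_0$ in probability.

**Proof.** For each $j$ the errors $\epsilon_{[i]}$ are i.i.d. Let $T_l$ be their partial sums. For $l\le n/2$,
$$|Z_{jl}|\le\sqrt2\,|T_l|/\sqrt l+|T_n|/\sqrt n.$$
By Doob's inequality, $E\max_{L\le l\le2L}|T_l/\sqrt l|^4$ is bounded in $L$. The ranges $l\le\log n$ and $n/\log n\le l\le n/2$ are covered by $O(\log\log n)$ such blocks. By symmetry between the two ends,

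$$\max\{|Z_{jl}|:l_*\le\log n\text{ or }l_*\ge n/\log n\}=O_p((\log\log n)^{1/4})=o_p(a_n).\tag{3.6}$$

Hölder's inequality gives $|C_{jl}(g)|\le C(P_ng^4)^{1/4}(l_*/n)^{1/4}$. Together with (T1) and (3.6), this yields

$$M_{out}=a_n+o_p(1)+O_p(s(\log n)^{-1/4}).\tag{3.7}$$

When $x<\infty$ we have $s=O(a_n)$, and the claims about the outer split follow.

The order statistics of $U_j$ are uniformly within $O_p(n^{-1/2})$ of $l/n$. By (T2) and the Cauchy–Schwarz inequality,

$$\max_{l_*\ge n/\log n}|C_{jl}(g)-G_j(l/n)|=O_p(n^{-1/4}\sqrt{\log n})=O_p(n^{-1/5}).\tag{3.8}$$

Along a subsequence, either $s/a_n\to0$ or $s/a_n$ is bounded away from zero. In the first case, $x=-\infty$ and $M_{in}=o_p(a_n)$, so $E_n$ holds w.h.p.

The second case includes every sequence with $x>-\infty$. In this case $C_{jl}(g)+Z_{jl}/s=G_j(l/n)+o_p(1)$, uniformly over the inner range. Each $G_j$ is continuous, and it vanishes at both ends by Hölder's inequality. Condition (C1) now gives the claims about the inner split.

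By (T2), $Z_{j_0l}=Z_0+o_p(1)$ both at the inner split and at $l_0$. We bound $M_{in}$ above using $G\le\gamma$, and below using $l=l_0$. This gives
$$M_{in}=s\gamma+Z_0+o_p(1)+O_p(sn^{-1/5}).$$
Since $s\gamma=x_n+a_n$, subtracting (3.7) gives
$$M_{in}-M_{out}=x_n+Z_0+o_p(1+|x_n|).$$
The first claim follows. ∎

**Lemma 3.2** Suppose $x<\infty$, and use the outer split. Then $\operatorname{sgn}(\hat\theta)\sqrt n\,PW=-a_n/2+o_p(1)$. Given the learning set, the law of $\sqrt m\,IR_{dif}+\frac12\sqrt{m/n}\,a_n$ converges in probability to $N(0,1)$.

**Proof.** Here $\beta=O(a_n/\sqrt n)$ and $\sigma=1+O(a_n^2/n)$. Hence $\sqrt n|\hat\theta|=\sigma M_{out}=a_n+o_p(1)$. The two ends are treated alike, so suppose $\log n<l<n/\log n$. Write $\varrho=(\log n)^{-1/2}$.

Uniform order statistics can be represented as $\Gamma_l/\Gamma_{n+1}$, where the $\Gamma_l$ are partial sums of standard exponential variables. The Hájek–Rényi inequality gives $\sup_{l\ge\log n}|\Gamma_l/l-1|=O_p(\varrho)$. Therefore $\hat p/\hat\pi=1+O_p(\varrho)$, and

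$$P\hat\psi=o_p(1),\qquad P\hat\psi^2=1+O_p(\varrho),\qquad\sup\hat\psi^2\le n\varrho^2,\qquad P(\hat\psi g)=O_p(\varrho^{1/2}).$$

The last bound again uses Hölder's inequality.

Write $W=\sigma\hat\psi\epsilon+R$, where $R=\hat\psi(\beta g-P_nY)-\hat\theta\hat\psi^2/2$. The bounds above give

$$\sqrt n\,PR=-\sqrt n\,\hat\theta/2+o_p(1),\qquad PR^2=O_p(a_n^2\varrho^2).$$

Given the learning set, $\hat\psi\epsilon$ has mean zero, variance $1+O_p(\varrho)$ and fourth moment $O_p(n\varrho^2)$. Lyapunov's theorem therefore applies to $\sqrt m\,P'_m(\hat\psi\epsilon)$. Chebyshev's inequality gives $S(\hat\psi\epsilon)=1+O_p(\varrho)$.

Also $\sqrt m(P'_m-P)R=o_p(1)$, and
$$|S(W)-\sigma S(\hat\psi\epsilon)|\le S(R)=O_p(a_n\varrho).$$
Thus $S(W)=1+o_p(1/a_n)$, and (3.5) completes the proof. ∎

Next we locate the inner split. Suppose $x>-\infty$, so that $\beta\sqrt n\to\infty$. Put

$$\varsigma^2=\sigma^2+\beta^2\nu_0,\qquad\delta=\Big(\frac{4\varsigma^2}{\pi_L\pi_R\kappa^2\beta^2n}\Big)^{1/3},\qquad r=\delta+\frac1{\beta\sqrt n}.$$

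Then $r\ge n^{-1/2}$ and $r\to0$. We pass to a subsequence on which $\delta/r\to\vartheta\in[0,1]$. Define $A_p=(I_p,YI_p,Y)$, $N_n=\sqrt n(P_n-P)A_{p_0}$, and

$$\varphi=c(p_0)\{Y+\beta Q'(p_0)I_{p_0}\}+c'(p_0)\{p_0Y-YI_{p_0}+\beta Q(p_0)I_{p_0}\}.$$

The next proof follows the localization scheme of Kim and Pollard (1990). We carry it out on the scale of ranks, which separates the effect of the design from that of the noise.

**Lemma 3.3** For the inner split,
$$\hat p-p_0=(P_n-P)\Big\{\frac{\varphi}{\beta\kappa}-I_{p_0}\Big\}+r\zeta_n,$$
where $(N_n,\zeta_n)\Rightarrow(N,\vartheta\zeta)$, with $N$ normal and independent of $\zeta$.

**Proof.** Order the cases by $U$, with order statistics $U_{(i)}$. Let $\xi=Y-\beta Q(U)$, and now let $T_l=\sum_{i\le l}\xi_{[i]}$. Given all the values of $U$, the $\xi_{[i]}$ are independent and centered, with variances $\sigma^2+\beta^2\nu(U_{(i)})$.

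Put $\pi_0=l_0/n$ and $H_n=\{C_{j_0l_0}(Y)-\beta G(\pi_0)\}/c(\pi_0)$. Since $G(p)=-c(p)\int_0^pQ$, direct subtraction gives

$$C_{j_0l}(Y)-C_{j_0l_0}(Y)=\beta\{G(\pi)-G(\pi_0)\}+(\pi-\pi_0)\Lambda_n(\pi)-c(\pi)\frac{T_l-T_{l_0}}n,\tag{3.9}$$

where

$$\Lambda_n(\pi)=c(\pi)\Big\{P_nY-\frac\beta{\pi-\pi_0}\int_{\pi_0}^\pi[Q(U_{(\lceil nu\rceil)})-Q(u)]\,du\Big\}+\frac{c(\pi)-c(\pi_0)}{\pi-\pi_0}H_n.$$

By (T2), uniformly for $u$ in any shrinking neighborhood of $p_0$,
$$U_{(\lceil nu\rceil)}-u=-(P_n-P)I_{p_0}+o_p(n^{-1/2}).$$
It follows that
$$H_n=(P_n-P)\{p_0Y-YI_{p_0}+\beta Q(p_0)I_{p_0}\}+o_p(n^{-1/2}).$$
Hence $\Lambda_n=(P_n-P)\varphi+o_p(n^{-1/2})$ on shrinking neighborhoods. On a small fixed neighborhood, $Q$ is Lipschitz, so $\sup|\Lambda_n|=O_p(n^{-1/2})=O_p(\beta r)$.

*Rate.* Outside an event of arbitrarily small probability, $\max_i|U_{(i)}-i/n|\le Cn^{-1/2}$ and $\sup|\Lambda_n|\le C\beta r$. By Lemma 3.1, we may also assume that $\hat\pi$ lies in a small neighborhood of $p_0$ and that (3.9) is nonnegative at $\hat\pi$.

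Suppose $y/2<|\hat\pi-\pi_0|\le y$, where $y=2^ir$ and $i$ is large. By (C3), the last term of (3.9) must then exceed $\beta\kappa y^2/32$ in absolute value. We apply Kolmogorov's inequality given the values of $U$, using that $\nu$ is Lipschitz near $p_0$. The probability of this event is at most

$$C\,\frac{\varsigma^2y+\beta^2y^2}{n\beta^2y^4}\le C'(8^{-i}+4^{-i}).$$

Summing over large $i$ gives $\hat\pi-\pi_0=O_p(r)$.

*Noise process.* Set $\pi=\pi_0+rt$, rounded to the grid, and divide (3.9) by $\beta\kappa r^2/2$. Given the values of $U$, the last term converges in law, in probability, to $\vartheta^{3/2}\mathbb B(t)$ on compact sets. To see this, we consider two cases.

If $\nu_0>0$, then $\varsigma$ is bounded away from zero. The summands have variances $\varsigma^2(1+o(1))$ and bounded fourth moments. The invariance principle for triangular arrays applies, and the variance at $t$ is $|t|(\delta/r)^3+o(1)$.

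If $\nu_0=0$, then $\nu'(p_0)=0$, because $\nu\ge0$. The part $\beta(g-Q(U))$ of $\xi$ then contributes a variance $o_p(1/(nr^2))=o_p(1)$. It is negligible by Kolmogorov's inequality, and Donsker's theorem applies to the remaining part $\sigma\epsilon$.

*Independence.* A compact range of $t$ involves $O(nr)=o(n)$ of the $\xi_{[i]}$. Deleting these from $N_n$ changes it by $o_p(1)$. What remains of $N_n$ is conditionally independent of the noise process, whose conditional limit law does not depend on the values of $U$. Hence $N$ and $\mathbb B$ are independent.

*Limit.* The rescaled form of (3.9) thus converges, jointly with $N_n$, to
$$-t^2+2\mu t+\vartheta^{3/2}\mathbb B(t).$$
Here $\mu$ is the limit of $(P_n-P)\varphi/(\beta\kappa r)$, and it is a linear function of $N$. By stationarity of Brownian increments and Brownian scaling, the maximizer minus $\mu$ has, given $N$, the law of $\vartheta\zeta$. We apply (T3), and finally use $\hat p-\hat\pi=-(P_n-P)I_{p_0}+o_p(n^{-1/2})$. ∎

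Let $w(p)$ be the expression for $w$ in (2.4), with the split at $p$ and with $G(p)$ in place of $\gamma$. The leaf means of $g$ are $G(p)\psi_p$. Hence the population version $\psi_pY-\beta G(p)\psi_p^2/2$ of $W$ has mean $\beta G(p)/2$ and variance $\sigma^2+\beta^2w(p)$. Put

$$K(p)=\frac{\beta G(p)}{2\sqrt{\sigma^2+\beta^2w(p)}},$$

so that $K(p_0)=K_{dif}$.

**Lemma 3.4** Suppose $x>-\infty$, and use the inner split. Then $PD$ and $P'_mD$ both equal $\beta^2\gamma^2(1+o_p(1))$, and $\sqrt m\,IR_{dif}\to\infty$ in probability. There are square-integrable functions $\chi$ and $\chi_1$, determined by $\lambda_\infty$, such that

$$IR_{dif}=K(\hat p)+(P_n-P)\chi+(P'_m-P)\chi_1+o_p(n^{-1/2}).\tag{3.10}$$

If $\lambda_\infty=0$, we may take $\chi_1=\psi_{p_0}\epsilon$ and $\chi=-\chi_1/2$. Finally, $K''=O(\beta)$ near $p_0$, and
$$K'(p_0)=-\frac{\beta^3\gamma\eta}{4(\sigma^2+\beta^2w)^{3/2}}.$$

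**Proof.** For $a\in(0,1)\times\mathbb R^2$, put
$$\psi=c(a_1)(a_1-I_p),\qquad\theta(a)=c(a_1)(a_1a_3-a_2),\qquad W_a=\psi(Y-a_3)-\theta(a)\psi^2/2.$$
Both $W_a$ and $W_a^2$ are affine functions of $B_p=(I_p,YI_p,Y,Y^2I_p,Y^2)$. Their coefficients are smooth functions of $a$ alone. The ratio of the mean of $W_a$ to its standard deviation is therefore a fixed function $\Psi(a,b)$ of $a$ and of the mean $b$ of $B_p$. This function is smooth wherever the variance is positive. By (3.5) and Lemma 3.1, w.h.p.

$$IR_{dif}=\sqrt{1-1/m}\;\Psi(P_nA_{\hat p},P'_mB_{\hat p}),\qquad K(p)=\Psi(PA_p,PB_p).$$

The variance $\sigma^2+\beta^2w(p)$ is bounded away from zero near $p_0$. Taylor's formula and (T2) now give (3.10), with
$$\chi=\nabla_a\Psi\cdot A_{p_0},\qquad\chi_1=\nabla_b\Psi\cdot B_{p_0}.$$
The gradients are taken at $(PA_{p_0},PB_{p_0})$, and $(\beta,\sigma)$ is replaced by its limit throughout.

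The same argument shows that $\hat\theta$, $2PW$ and $2P'_mW$ all equal $\beta G(\hat p)+O_p(n^{-1/2})$. It also shows that $S(W)$ has a positive finite limit. Since $\beta\sqrt n\to\infty$, the first claims follow from (3.5).

At $\beta=0$ the population version of $W$ is $\psi_{p_0}\epsilon$, with mean 0 and variance 1. Only the mean then contributes to the gradient of $\Psi$, which gives $\chi_1$ up to an additive constant. Moreover $PW_a=-a_3P\psi-\theta(a)P\psi^2/2$, whose gradient at $a=(p_0,0,0)$ is $-\nabla\theta/2$. This gives $\chi=-\psi_{p_0}\epsilon/2$.

By (C2), $G$ and $w(\cdot)$ are twice continuously differentiable near $p_0$, so $K''=O(\beta)$. Let $q=1-p$, and let $\mu_L$ and $\mu_R$ be the leaf means of $g$. Differentiation in $p$ gives

$$G'=c(p)\Big\{\frac{\mu_L+\mu_R}2-Q\Big\},\qquad v_L'=\frac{\nu+(Q-\mu_L)^2-v_L}p,\qquad v_R'=-\frac{\nu+(Q-\mu_R)^2-v_R}q.$$

At $p_0$ we have $G'=0$, so $(Q-\mu_L)^2=(Q-\mu_R)^2=\gamma^2/(4pq)$. Hence

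$$w'(p_0)=\frac{v_R}q-\frac{v_L}p+\Big(\frac1p-\frac1q\Big)\Big(\nu_0+\frac{\gamma^2}{4pq}\Big)-\frac{\gamma^2(q-p)}{4p^2q^2}=\eta.$$

The formula for $K'(p_0)$ follows. ∎

**Proof of Theorem 3.1.** Lemma 3.1 gives the limit of $\Pr(E_n)$. Since $E_n$ depends only on the learning set, Lemma 3.2 gives (c).

Suppose $x>-\infty$, and use the inner split. We expand $K(\hat p)$ about $p_0$. The remainder is $O_p(\beta r^2)$, and
$$\sqrt n\,\beta r^2=O((\beta\sqrt n)^{-1/3})\to0.$$
Lemmas 3.3 and 3.4 therefore give

$$\sqrt m(IR_{dif}-K_{dif})=\sqrt m(P'_m-P)\chi_1+\sqrt m(P_n-P)\chi_0+\sqrt m\,K'(p_0)\,r\zeta_n+o_p(1).\tag{3.11}$$

Here
$$\chi_0=\chi+\lim K'(p_0)\{\varphi/(\beta\kappa)-I_{p_0}\}.$$
The limit exists by the formula for $K'(p_0)$, and it is zero when $\lambda_\infty=0$.

The sum of the first two terms of (3.11) converges to $\tau Z$, where
$$\tau^2=\operatorname{Var}\chi_1+\rho\operatorname{Var}\chi_0.$$
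This sum is asymptotically independent of $\zeta_n$, by Lemma 3.3 and the independence of the two data sets. In Kim's model with $\lambda_\infty>0$ we have $\tau>0$, since $\chi_1$ is a nonconstant polynomial in the population version of $W$, which has no atoms.

By (3.1), $\sqrt m|K'(p_0)|\delta=\omega_n$. Thus $\sqrt m|K'(p_0)|r=\omega_n+O(\beta^2)$. If $\omega<\infty$, this factor is bounded, and its product with $\delta/r$ tends to $\omega$. Since $\zeta$ is symmetric, the third term of (3.11) converges to $\omega\zeta$. If $\omega=\infty$, then $\vartheta=1$ and the third term dominates. These limits do not depend on the subsequence used to define $\vartheta$. When $x=\infty$, CART uses the inner split w.h.p., which proves (a) and (b).

If $x$ is finite, then $\lambda_\infty=\omega=0$, and the right side of (3.11) equals
$$\sqrt m\,P'_m(\psi_{p_0}\epsilon)-\tfrac12\sqrt\rho\,Z_0+o_p(1).$$
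By Lemma 3.1, conditioning on the complement of $E_n$ is asymptotically the same as conditioning on $Z_0>-x$. This proves (d). ∎

## APPENDIX 2

This appendix proves Theorem 3.2. Constants $C$ depend only on $M$ and on the bounds for $m/n$. Write $V=V_{dif}$, $\bar h=\max|h|$ and $t=\Delta+k/n$. Let $\sigma_A^2=\operatorname{Var}(Y\mid X\in A)$. Since $D^0=h^2+2h(Y-f_1)$, condition (3.3) gives

$$4\Delta/M\le V\le C\Delta,\qquad P(D^0)^2+P(D^0)^4\le C\Delta.$$

Let $\Omega$ be the union of those leaves of the smaller tree that are subdivided. Each tree has at most $2k$ leaves in $\Omega$, and $D=D^0=0$ outside $\Omega$. Put $e_j=(d_j-f_j)1_\Omega$ for $j=0,1$. Then $D=D^0+R$, where

$$R=e_0^2-2e_0(Y-f_0)-e_1^2+2e_1(Y-f_1).$$

Let $n_A$ be the number of learning cases in $A$. By (3.3) and the binomial Chernoff bound, $n_A/(n\pi_A)\to1$ in probability, simultaneously for all leaves of both trees.

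Whenever we bound a quantity involving $e_j$, we condition on the leaf memberships of the learning cases in tree $j$. We may assume that all its counts satisfy $n_A\ge n\pi_A/2$. The leaf values $e_{j,A}$ are then independent and centered, and

$$Ee_{j,A}^2\le\frac C{n\pi_A},\qquad Ee_{j,A}^4\le\frac C{(n\pi_A)^2}.\tag{3.12}$$

Markov's inequality gives $Pe_j^2+Pe_j^4=O_p(k/n)$, and so $PR^2=O_p(k/n)$. Similarly,
$$P(D^0R)^2\le C\sum_jP\{h^2(e_j^2+e_j^4)\}=O_p(\Delta).$$

*The numerator.* Put $\mathcal E=Pe_1^2-Pe_0^2=O_p(k/n)$. We have $PD=\Delta-\mathcal E$ and $PD^2=O_p(t)$. Hence

$$P'_mD=\Delta-\mathcal E+O_p(\sqrt{t/n}).\tag{3.13}$$

*The sample variance.* Chebyshev's inequality gives $S(D^0)^2=V+O_p(\sqrt{\Delta/n})$, and Markov's inequality gives $S(R)^2=O_p(k/n)$. Given the learning set, the sample covariance of $D^0$ and $R$ has variance at most
$$C\{P(D^0R)^2+P(D^0)^2\,PR^2\}/m=O_p(\Delta/n).$$
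Its conditional mean is

$$P\{(h^2-\Delta)(e_0^2-e_1^2)\}-2P\{e_0D^0(Y-f_0)\}+2P\{e_1D^0(Y-f_1)\}.$$

The first term is $O_p(\bar h^2k/n)$. Each of the other two has the form $\sum_A\pi_A\phi_Ae_{j,A}$, with nonrandom coefficients satisfying $\phi_A^2\le CE\{(D^0)^2\mid X\in A\}$. By (3.12), such a sum is centered and has variance at most $C\Delta/n$. Therefore

$$S(D)^2=V+S(R)^2+O_p\big(\sqrt{\Delta/n}+\bar h^2k/n\big).\tag{3.14}$$

In particular, $S(D)^2=O_p(t)$. We also need the reverse bound.

**Lemma 3.5** Under (3.3), $t/S(D)^2=O_p(1)$.

**Proof.** Let $\hat h=d_1-d_0$. On a leaf $A$ of the larger tree, $D$ equals $2\hat h_AY$ plus a constant. Hence
$$(m-1)S(D)^2\ge4\sum_A\hat h_A^2\,SS_A,$$
where $SS_A$ is the within-leaf sum of squares of $Y$ on the test set.

By (3.3) and Chebyshev's inequality, $\max_A\Pr\{SS_A<m\pi_A/(2M)\}\to0$. We apply Markov's inequality given the learning set. It shows that, w.h.p., the leaves where this event occurs carry at most half of $\sum_A\pi_A\hat h_A^2$. Thus $S(D)^2\ge P\hat h^2/M$ w.h.p.

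It remains to show that $t/P\hat h^2=O_p(1)$, and we argue along subsequences. If $n\Delta/k\to\infty$, then $\hat h=h+e_1-e_0$ gives $P\hat h^2=\Delta(1+o_p(1))$. Otherwise we may suppose that $t=O(k/n)$.

Let $\mathbf Y$ be the vector of learning responses. Then
$$nP\hat h^2=(1+o_p(1))\,|\Pi\mathbf Y|^2,$$
where $\Pi$, the difference of the two least squares projections, is an orthogonal projection of rank $k$. Condition on the memberships in the larger tree, and let $\boldsymbol\mu$ be the conditional mean of $\mathbf Y$. By (3.3), $|\Pi\mathbf Y|^2$ has mean at least $k/M+|\Pi\boldsymbol\mu|^2$ and variance at most $C(k+|\Pi\boldsymbol\mu|^2)$. If $k\to\infty$, Chebyshev's inequality gives $|\Pi\mathbf Y|^2\ge k/(2M)$ w.h.p.

If $k$ is bounded, choose two leaves inside one leaf of the smaller tree. The unit contrast between their means lies in the range of $\Pi$. Its inner product with $\mathbf Y$ has variance at least $1/M$, and is asymptotically normal after standardization, by Lyapunov's theorem. Hence $\Pr(|\Pi\mathbf Y|\le y)\le Cy+o(1)$ for every $y>0$. ∎

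**Proof of Theorem 3.2.** We have

$$IR_{dif}-K_{dif}=\frac{P'_mD-\Delta}{S(D)}+K_{dif}\,\frac{V-S(D)^2}{S(D)\{S(D)+\sqrt V\}},\tag{3.15}$$

with $0\le K_{dif}\le C\sqrt\Delta$. By (3.13), (3.14) and Lemma 3.5, both terms are $O_p(n^{-1/2}+b_n)$. This proves (3.4).

Now suppose that $\bar h\to0$ and $\sqrt n\,b_n\to\infty$. Then $k\to\infty$, since $\sqrt n\,b_n\le\sqrt k$. Under the conditioning used for (3.12), $nPe_j^2$ has variance $O(k)$. Its mean is
$$\sum_A\sigma_A^2\,n\pi_A/n_A=\sum_A\sigma_A^2+o_p(k),$$
where the sums run over the leaves of tree $j$ in $\Omega$.

Let $A$ and $B$ run over the leaves in $\Omega$ of the larger and the smaller tree, respectively. The variance decomposition within each $B$ gives

$$\sum_A\sigma_A^2-\sum_B\sigma_B^2=\sum_B\sum_{A\subset B}\Big(1-\frac{\pi_A}{\pi_B}\Big)\sigma_A^2-\sum_BE(h^2\mid X\in B)\ge\frac kM-k\bar h^2.$$

Hence $\mathcal E\ge k/(2Mn)$ w.h.p. By (3.14),
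$$V-S(D)^2\le O_p(\sqrt{\Delta/n})+o_p(k/n).$$
Substituting these bounds and (3.13) into (3.15), we obtain w.h.p.

$$K_{dif}-IR_{dif}\ge b_n\Big\{\frac{\sqrt t}{2M\,S(D)}-o_p(1)\Big\}.$$

Since $S(D)=O_p(\sqrt t)$, the lower bound follows.

Finally, $\sqrt n\,b_n=k/\sqrt{n\Delta+k}$ is bounded exactly when $k=O(1+\sqrt{n\Delta})$. If it is unbounded and $\bar h\to0$, we apply the lower bound along a subsequence. This proves the last assertion. ∎
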